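\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Positive Definiteness of Sliced Wasserstein Kernels by Random Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sliced Wasserstein Gaussian kernel is a standard way to bring optimal
transport into kernel methods. Its use rests on a theorem of Kolouri, Zou,
and Rohde, which says that the kernel is positive definite at every bandwidth.
The usual proof embeds the distributions in a Hilbert space and invokes a
theorem of Schoenberg. In this paper we replace both steps by one computation
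with random signs, which exhibits the quadratic form of the kernel as a limit
of expected squares. The proof starts from the definition of the Wasserstein
distance and assumes no result about optimal transport or kernels. It covers
all Borel probability measures, with no separate case for missing densities or
infinite moments.
\end{abstract}

\section{Introduction}

Histograms, point clouds, and normalized images are naturally modeled as
probability distributions, and the Wasserstein distance compares such data by
the cost of moving mass \cite{rubner}. To use a distance in a support vector
machine or in kernel PCA, one usually substitutes it into a Gaussian. The
result must be positive definite. On a geodesic space this can hold at every
bandwidth only if the space is flat \cite{feragen}, which excludes the
quadratic Wasserstein distance in dimension two or more. The Sliced Wasserstein
distance $SW$ of Rabin et al.\ \cite{rabin} and Bonneel et al.\ \cite{bonneel}
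compares one-dimensional projections instead. The main theorem of Kolouri, Zou,
and Rohde \cite[Theorem 5]{kzr} states that $\exp(-\gamma SW^2)$ is positive
definite on positive probability densities for every $\gamma>0$.

The original proof composes transport maps out of a reference density, and then
passes between Hilbert embeddings, positive definiteness, and conditional
negative definiteness by the theorems of Schoenberg \cite{schoenberg} and
Jayasumana et al.\ \cite{jayasumana}. Later work uses quantile functions.
Bachoc et al.\ \cite{bachoc} treat measures on the line with finite second
moment, using the fact that one uniform variable couples them all optimally.
Carri\`ere et al.\ \cite{carriere} treat a first-order analogue for persistence
diagrams. The simplest proof we know, and the closest to ours, is due to
Meunier et al.\ \cite[Proposition 5]{meunier}, who work on a compact domain.
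They quote the quantile formula for transport on the line, read it as an
embedding into $L^2$, and quote the positive definiteness of the Gaussian kernel
on a Hilbert space. More recently, Nguyen et al.\ \cite{nguyen} recall this
embedding for measures with finite second moment, and report a proof that
bypasses conditional negative definiteness.\footnote{That proof is in the
supplement to \cite{nguyen}, which we have not examined. It is not included in
the comparison of Section \ref{sec:compare}.}

Here we keep the quantiles and dispense with the embedding and the kernel
theorems. We add up $m$ randomly signed quantiles of a measure, taken at random
directions and levels, and use the sum as the phase of a unit complex number.
The correlations of these numbers form a positive definite kernel by
construction, and they converge to $\exp(-\gamma SW^2)$. Since the numbers are
bounded, their correlations exist for all measures.

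The ingredients are classical. The one-dimensional argument goes back to
Hoeffding \cite{hoeffding}, Fr\'echet \cite{frechet}, and Dall'Aglio
\cite{dallaglio}. The common quantile coupling is that of
\cite{bachoc,meunier}, and \cite{meunier} also samples directions and levels
for numerical purposes. Writing a kernel as an average of phases is the idea
behind Schoenberg's Fourier argument \cite{schoenberg} and random Fourier
features \cite{rahimi}. The limit is the characteristic function computation
from the central limit theorem \cite{kac}. Our contribution is to combine these
ideas into a direct and complete proof.

\medskip
\noindent\textbf{Paper organization.}
Section \ref{sec:background} gives the definitions and solves the transport
problem on the line. Section \ref{sec:kernels} proves the main theorem. The
whole argument consists of the proofs of Theorems \ref{thm:line} and
\ref{thm:main}, joined by Equation \eqref{eq:sw}. Section \ref{sec:compare}
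compares it with earlier proofs, and Section \ref{sec:discussion} concludes.

\section{Background}
\label{sec:background}

\subsection{The $L^2$-Wasserstein distance}

Let $\alpha$ and $\beta$ be Borel probability measures on $\R$.

\begin{defn}
The squared $L^2$-Wasserstein distance is
\[
W_2^2(\alpha,\beta):=\inf\E\,(X-Y)^2\in[0,\infty],
\]
where the infimum runs over all pairs of random variables $X,Y$ with laws
$\alpha,\beta$.
\end{defn}

Write $F_\alpha(s):=\alpha((-\infty,s])$. For $0<u<1$ the quantile
$Q_\alpha(u):=\min\{s:F_\alpha(s)\ge u\}$ is a real number, and
\begin{equation}
\label{eq:quantile}
Q_\alpha(u)\le s\iff u\le F_\alpha(s).
\end{equation}
Thus $Q_\alpha(U)$ has law $\alpha$ when $U$ is uniform on $(0,1)$. The next
theorem is classical. We prove it because it is half of the work.

\begin{thm}
\label{thm:line}
For all $\alpha$ and $\beta$, we have
$W_2^2(\alpha,\beta)=\E\,(Q_\alpha(U)-Q_\beta(U))^2$.
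\end{thm}

\begin{proof}
For $x<y$, the triangle $\{(s,t):x\le s<t<y\}$ has area $(x-y)^2/2$. So for any
$X,Y$ with laws $\alpha,\beta$, Tonelli's theorem gives
\[
\E\,(X-Y)^2=2\iint_{s<t}
\bigl[\Prob(X\le s,\,Y>t)+\Prob(Y\le s,\,X>t)\bigr]\,ds\,dt .
\]
Each term has the form $\Prob(A\setminus B)$, where $\Prob(A)$ and $\Prob(B)$
are fixed by $\alpha$ and $\beta$. It is at least
$\max\{\Prob(A)-\Prob(B),0\}$, with equality if one of $A,B$ contains the
other. For $X=Q_\alpha(U)$ and $Y=Q_\beta(U)$, both events have the form
$\{U\le c\}$ by \eqref{eq:quantile}. This pair therefore minimizes the
integrand at every $(s,t)$.
\end{proof}

\subsection{The Sliced Wasserstein distance}

Let $M$ be the set of all Borel probability measures on $\R^d$, $d\ge1$. For
$\mu\in M$ and $\theta\in\Sp^{d-1}$, let $\mu_\theta$ be the image of $\mu$
under $x\mapsto\theta\cdot x$.

\begin{defn}
With $d\theta$ the uniform probability measure on the sphere, the squared
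Sliced Wasserstein distance is
\[
SW^2(\mu,\nu):=\int_{\Sp^{d-1}}W_2^2(\mu_\theta,\nu_\theta)\,d\theta
\in[0,\infty].
\]
\end{defn}

If $\mu$ has a density, then the density of $\mu_\theta$ is its Radon transform
in the direction $\theta$, so this is the distance of \cite{kzr}. A different
normalization of $d\theta$ only rescales the parameter $\gamma$ below.

Let $\omega=(\theta,u)$ be uniform on $\Omega:=\Sp^{d-1}\times(0,1)$, and put
$q_\mu(\omega):=Q_{\mu_\theta}(u)$. This function is measurable, because
$q_\mu(\omega)\le s$ means $u\le\mu\{x:\theta\cdot x\le s\}$, and the right
side is measurable in $\theta$ by Tonelli's theorem. Averaging Theorem
\ref{thm:line} over $\theta$ gives
\begin{equation}
\label{eq:sw}
SW^2(\mu,\nu)=\E\,(q_\mu(\omega)-q_\nu(\omega))^2 .
\end{equation}

\subsection{Positive definite kernels}

We need only the definition, which we take in the same sense as \cite{kzr}.

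\begin{defn}
A symmetric real function $k$ of two variables is a positive definite kernel if
$\sum_{j,l=1}^N c_jc_l\,k(\mu_j,\mu_l)\ge0$ for all $N$, all
$\mu_1,\dots,\mu_N$ in its domain, and all $c_1,\dots,c_N\in\R$.
\end{defn}

\section{Sliced Wasserstein Kernels}
\label{sec:kernels}

We first prove the main theorem. We then recover the embedding and the
polynomial kernel of \cite{kzr}, which play no part in that proof.

\subsection{The Sliced Wasserstein Gaussian kernel}

\begin{thm}
\label{thm:main}
For every $\gamma>0$, the kernel $k(\mu,\nu):=\exp(-\gamma SW^2(\mu,\nu))$,
with $e^{-\infty}:=0$, is positive definite on $M$.
\end{thm}

\begin{proof}
For $m\ge1$, take uniform points $\omega_1,\dots,\omega_m\in\Omega$ and fair
signs $\varepsilon_1,\dots,\varepsilon_m\in\{-1,1\}$, all independent. Using
the same points and signs for every $\mu\in M$, set
\[
Z_\mu:=\exp\Bigl(i\,t_m\sum_{r=1}^m\varepsilon_r\,q_\mu(\omega_r)\Bigr),
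\qquad t_m:=\sqrt{2\gamma/m},
\]
and $k_m(\mu,\nu):=\E\,[Z_\mu\overline{Z_\nu}]$. Then
\begin{equation}
\label{eq:square}
\sum_{j,l=1}^N c_jc_l\,k_m(\mu_j,\mu_l)
=\E\,\Bigl|\sum_{j=1}^N c_jZ_{\mu_j}\Bigr|^2\ge0,
\end{equation}
so it suffices to show that $k_m(\mu,\nu)\to k(\mu,\nu)$ as $m\to\infty$.

Write $D:=q_\mu(\omega)-q_\nu(\omega)$ and $b_m:=\E\,[1-\cos(t_mD)]$. Bounded
convergence gives $b_m\to0$. The variables $m(1-\cos(t_mD))$ lie between $0$
and $\gamma D^2$ and converge to $\gamma D^2$. This bound and Fatou's lemma
give $mb_m\to\gamma\,\E D^2$ in $[0,\infty]$. Hence, by independence,
\begin{equation}
\label{eq:limit}
k_m(\mu,\nu)=\bigl(\E\cos(t_mD)\bigr)^m=(1-b_m)^m
=e^{-(1+o(1))\,mb_m}\longrightarrow e^{-\gamma\,\E D^2},
\end{equation}
which equals $k(\mu,\nu)$ by \eqref{eq:sw}.
\end{proof}

Restricting to measures with positive densities gives Theorem 5 of \cite{kzr}.
For $d=1$ we have $SW=W_2$, which gives Theorem 4 of that paper.

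\subsection{The Sliced Wasserstein polynomial kernel}

The polynomial kernel is defined relative to a template $\sigma\in M$. Let
$M_\sigma:=\{\mu\in M:SW(\mu,\sigma)<\infty\}$ and
$\phi_\mu:=q_\mu-q_\sigma$.

\begin{coro}
The map $\mu\mapsto\phi_\mu$ sends $M_\sigma$ into $L^2(\Omega)$, and
$\|\phi_\mu-\phi_\nu\|_2=SW(\mu,\nu)$. For every integer $n\ge1$, the kernel
$\langle\phi_\mu,\phi_\nu\rangle^n$ is positive definite on $M_\sigma$.
\end{coro}

\begin{proof}
The first statement is \eqref{eq:sw}. For the second, independence of
$\omega_1,\dots,\omega_n$ gives
\[
\sum_{j,l=1}^N c_jc_l\,\langle\phi_{\mu_j},\phi_{\mu_l}\rangle^n
=\E\,\Bigl(\sum_{j=1}^N c_j\prod_{r=1}^n\phi_{\mu_j}(\omega_r)\Bigr)^2\ge0.
\qedhere
\]
\end{proof}

For positive densities, the substitution $u=F_{\sigma_\theta}(t)$ turns
$\langle\phi_\mu,\phi_\nu\rangle$ into the inner product used in
\cite[Theorem 6]{kzr}.

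\section{Comparison with Earlier Proofs}
\label{sec:compare}

If one assumes finite second moments and grants its two quoted results, the
proof of Meunier et al.\ takes three lines. Our claim of simplicity concerns
complete proofs of the unrestricted statement. Two examples show what such a
proof has to cover.

First, let $\mu^a$ be the translate of a fixed positive density by $a\in\R^d$.
Then $q_{\mu^a}-q_{\mu^b}=\theta\cdot(a-b)$, so
$SW^2(\mu^a,\mu^b)=|a-b|^2/d$. Any finite subset of a Hilbert space lies in a
copy of some $\R^d$. The positive definiteness of the Gaussian kernel on a
Hilbert space is therefore a special case of the theorem, and quoting it leaves
that case to the reference.

Second, the statement in \cite{kzr} has no moment assumption. The Cauchy
density with center $a$ and scale $s$ is smooth and positive, and its quantile
function $a-s\cot(\pi u)$ is not in $L^2(0,1)$. Two such densities are at
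finite distance exactly when their scales agree. So the set of positive
densities has no isometric embedding in a Hilbert space, whatever the reference
density. The embedding proofs can be completed by splitting the measures into
classes at finite mutual distance, choosing a reference in each class, and
noting that the kernel matrix is block diagonal. Our proof does not need this
step.

Table \ref{tab:compare} lists what each proof uses. All three need the
optimality of monotone transport on the line. Beyond that, the embedding route
needs the splitting into classes, the embedding of each class, and a proof that
the Gaussian kernel on a Hilbert space is positive definite. The usual proofs
of the last fact either factor the Gaussian, expand the exponential series, and
apply the Schur product theorem, or reduce to finite dimension and compute the
Fourier transform of the Gaussian density. Here all of these steps are replaced
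by the square \eqref{eq:square} and the scalar limit \eqref{eq:limit}.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lccc}
\hline
 & Kolouri et al.\ \cite{kzr} & Meunier et al.\ \cite{meunier} & This paper\\
\hline
Optimality of monotone transport & quoted & quoted & proved\\
Uniqueness and composition of maps & used & not used & not used\\
Hilbert space embedding & used & used & not used\\
Schoenberg-type theorems & quoted & quoted & not used\\
Infinite second moments & extra step needed & extra step needed & covered\\
\hline
\end{tabular}
\caption{Ingredients of three proofs that $\exp(-\gamma SW^2)$ is positive
definite.}
\label{tab:compare}
\end{table}

\section{Discussion}
\label{sec:discussion}

We have proved the theorem of Kolouri, Zou, and Rohde for all Borel probability
measures on $\R^d$. Apart from calculus, the proof uses only the
Fubini--Tonelli theorem, Fatou's lemma, and bounded convergence. The quantile
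coupling is optimal because its events are nested, and the kernel is positive
definite because it is a limit of correlations of random phases.

The proof of Theorem \ref{thm:main} uses neither the geometry of the sphere nor
the linearity of the projections. It applies unchanged when $\theta$ is drawn
from any probability space and $\theta\cdot x$ is replaced by any jointly
measurable real function of $(\theta,x)$. This includes nonlinear slices, as
well as the fixed finite sets of directions used in computation.

\end{document}
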